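\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}

\def\T{\intercal}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\tr{\mathrm{tr}}
\def\var{\mathrm{var}}
\def\sgn{\mathrm{sgn}}
\def\hS{\hat\Sigma}
\def\hmu{\hat\mu}
\def\rp{\rho_\perp}
\def\eps{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Sharp limits of spatial-sign and Tyler-type POET in elliptical factor models without inverse moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The POET-SS and POET-TME estimators of \citet{Xu2025} center the data at the spatial median, and their theory requires a sub-Gaussian inverse distance to the center. We determine how far this requirement can be relaxed in elliptical models with a fixed number of pervasive factors, $n\le d$ and $\log d=o(\sqrt n)$. The answer depends on an explicit function $N\in[\sqrt n,n]$ of the radii. The spatial-sign matrix, and the Tyler update with an accurate pilot, converge entrywise to their population targets at the rate $\sqrt{\log d/n}$ if and only if $N$ is at least of order $\sqrt{n\log d}$. When $N$ is of smaller order, as for variance-gamma data with shape below $1/2$, the idiosyncratic estimate with the usual threshold diverges in spectral norm. For a sparse idiosyncratic matrix with constant diagonal, we find the critical multiple of $n^{-1/2}\log(d/\sqrt n)$ above which thresholding makes the POET-SS estimate of that matrix consistent up to scale under every radial law. For POET-TME no multiple suffices, even with the true precision matrix as pilot. When $d/n\to\infty$, we also find the critical factor strength above which the sign-based eigenvalue ratio is consistent under every radial law. Damping at most $\sqrt{n\log d}$ observations removes these failures.

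{\it keywords}: Elliptical factor model; Number of factors; POET; Spatial median; Tyler's M-estimator.
\end{abstract}

\section{Introduction}

Large covariance matrices in finance and genomics are often modeled as a low-rank matrix plus a sparse one. The POET method of \citet{Fan2013} estimates the first part by principal components and the second by thresholding the residual. \citet{Fan2018} showed that the method works with any initial estimators that are accurate entrywise, and used this to handle elliptical data with four moments. Self-normalization goes further, since dividing a centered observation by its length cancels its radial variable. \citet{Ding2024} normalize by the length of an estimated idiosyncratic component. \citet{Xu2025} apply POET to the spatial-sign covariance matrix (POET-SS) and to one step of the iteration of \citet{Tyler1987} (POET-TME), with the data centered at the spatial median.

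Self-normalization removes the need for conditions on large radii, but the existing theory restricts small ones. \citet{Ding2024} assume that the radial variable is bounded away from zero. Assumption~3 of \citet{Xu2025} makes the normalized inverse distance to the center sub-Gaussian. The later work of \citet{Xu2026} bounds inverse moments of all orders up to a multiple of the dimension $d$, and \citet{Zhao2024} use four inverse moments for sign-based principal components. These conditions exclude familiar models such as the multivariate Laplace law.

There is reason to hope that such conditions are unnecessary. In fixed dimension, \citet{Durre2014} proved asymptotic normality of the spatial-sign covariance matrix under an inverse moment of order $3/2$. Their simulations show no visible loss of rate for laws that are very singular at the center, provided that the spatial median is used. When $d$ is proportional to the sample size $n$, \citet{Li2022} found that, under their conditions, centering at the spatial median shifts the mean of linear spectral statistics.

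In this paper we determine what the procedures of \citet{Xu2025} need from the radial law. We assume a fixed number $m$ of pervasive factors, $n\le d$ and $\log d=o(\sqrt n)$. For the Tyler step we assume, as they do, a pilot with spectral error $O_p(\sqrt{\log d/n})$. Let $s_1\ge\dots\ge s_m$ be the limiting spikes of the spatial-sign covariance matrix, and let $s_0=1-\sum_{j=1}^ms_j$.
\begin{enumerate}
\item The entrywise rate $\sqrt{\log d/n}$ holds if and only if an effective sample size $N$ is at least of order $\sqrt{n\log d}$. If $N$ is of smaller order, the idiosyncratic estimate with the usual threshold has norm at least $d^{1-o(1)}/\sqrt n$, while its target is bounded.
\item For a sparse idiosyncratic matrix with constant diagonal, the critical threshold for POET-SS over all radial laws is $2\sqrt{s_0/n}\,\log(d/\sqrt n)$. For one fixed radial law, POET-TME fails with positive limiting probability at every constant multiple of this threshold.
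\item If $d/n\to\infty$, the sign-based eigenvalue ratio is consistent for every radial law when $s_m>s_0$, and not when $s_m<s_0$. Their growth ratio fails for one fixed radial law at every factor strength. We compute the limiting error probabilities under that law.
\item A small modification restores the usual rates and the consistency of both ratios under every radial law.
\end{enumerate}
The lower bounds concern these particular estimators. As item 4 shows, they are not minimax bounds.

All the failures have one cause. Of the order of $\sqrt n$ observations can lie much closer to the true center than the spatial median does, and after centering they point in a common direction. They add a rank-one matrix whose entries behave like $n^{-1/2}G_jG_k$ for a Gaussian vector $G$. A typical entry is no larger than the sampling noise, which agrees with the simulations in fixed dimension. However, a product of Gaussians has exponential tails, so a threshold calibrated to Gaussian tails lets a large dense block through.

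Section~2 treats POET-SS and the number of factors, and Section~3 treats POET-TME. Section~4 gives the modification and Section~5 concludes. The proofs are in the Appendix.

\textit{Notation:} $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. We write $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_{\max}$ for the largest absolute entry, $\|x\|_1=\sum_j|x_j|$, and $\lambda_j(\cdot)$ for the $j$-th largest eigenvalue. The positive constants $c,C$ do not depend on $n$, $d$ or the radial law. The relation $x\asymp_py$ means that $x/y$ and $y/x$ are both $O_p(1)$, and w.h.p.\ means with probability tending to one. Throughout, $w_n=\sqrt{\log d/n}$.

\section{Limits of Estimation based on Spatial Signs}

\subsection{The model and the POET step}

We observe
\begin{align*}
X_i=\mu+\xi_i\,\Sigma^{1/2}z_i/\|z_i\|,\qquad i=1,\dots,n,
\end{align*}
where $\tr(\Sigma)=d$ and the $z_i$ are i.i.d.\ standard Gaussian vectors in $\mathbb R^d$. The radii $\xi_i>0$ are independent of the $z_i$. By the \emph{radial law} we mean the joint law of $(\xi_1,\dots,\xi_n)$. Unless stated otherwise it is arbitrary and may change with $n$. Put $V=\Sigma^{-1}$.

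\begin{assumption}\label{a1}
The integer $m\ge1$ is fixed, $n\to\infty$, $n\le d$ and $\log d=o(\sqrt n)$. We have $\lambda_j(\Sigma)/d\to p_j>0$ for $j\le m$, $c\le\lambda_j(\Sigma)\le C$ for $j>m$, and $\max_j\Sigma_{jj}\le C$.
\end{assumption}

\begin{assumption}\label{a2}
$\Sigma=BB^\T+\Sigma_u$, where $B\in\mathbb R^{d\times m}$, $\Sigma_u\succeq0$ and $\|\Sigma_u\|\le C$. For some fixed $v\in[0,1)$, the quantity $m_d=\max_j\sum_k|\Sigma_{u,jk}|^v$, with $0^0=0$, satisfies $m_dw_n^{1-v}\to0$.
\end{assumption}

Assumption~\ref{a2} covers the usual approximate factor model. It also covers the choice of \citet{Xu2025}, in which $\Sigma_u$ is $\Sigma$ minus its first $m$ principal components.

Given an initial estimator $\hS$, let $\hat L$ consist of the first $m$ terms of its spectral decomposition, and put $\hS_u=\hS-\hat L$. The matrix $\hS_u^\tau$ keeps the diagonal of $\hS_u$ and applies a function $\mathcal T_\tau$ to the other entries. Here $\mathcal T_\tau(x)=0$ for $|x|\le\tau$, and $|\mathcal T_\tau(x)-x|\le\tau$ for all $x$. The POET estimator is $\hS^\tau=\hat L+\hS_u^\tau$.

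\subsection{A necessary and sufficient condition}

Let $\hmu$ minimize $a\mapsto\sum_i\|X_i-a\|$, and put $\hat r_i=\|X_i-\hmu\|$. POET-SS starts from
\begin{align*}
\hS_S=\frac dn\sum_{i=1}^n\frac{(X_i-\hmu)(X_i-\hmu)^\T}{\hat r_i^2}.
\end{align*}
We shall see that w.h.p.\ no denominator vanishes. The population counterpart of $\hS_S$ is $dS$, where $S=\E\{(X_1-\mu)(X_1-\mu)^\T/\|X_1-\mu\|^2\}$. With independent standard normal $\omega_1,\dots,\omega_m$, define
\begin{align*}
p_0=1-\sum_{j=1}^mp_j,\qquad
s_j=\E\frac{p_j\omega_j^2}{p_0+\sum_{k=1}^mp_k\omega_k^2}\quad(1\le j\le m),\qquad
s_0=1-\sum_{j=1}^ms_j,
\end{align*}
and let $\kappa=d\,\E\{(z_1^\T\Sigma z_1)^{-1}\}$. Lemma~\ref{l:pop} shows that $\lambda_j(S)\to s_j$ for $j\le m$ and that $\kappa\to s_0/p_0>1$.

The radii enter through a single number. Put
\begin{align*}
H_k(t)=\sum_{i=1}^n\min(1,t/\xi_i)^k,\qquad k=1,2.
\end{align*}
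Let $t_*$ solve $H_1(t_*)=\sqrt n$, and define
\begin{align*}
N=H_1(t_*)^2/H_2(t_*).
\end{align*}
This is the effective sample size of the weights $\min(1,t_*/\xi_i)$. Since $H_1^2/n\le H_2\le H_1$, we always have $\sqrt n\le N\le n$.

\begin{theorem}\label{t:max}
Under Assumption~\ref{a1} and for every radial law,
\begin{align*}
\|\hS_S-dS\|_{\max}=\beta_n+O_p(w_n)\quad\text{for some}\quad\beta_n\asymp_p\frac{\log d}{N}.
\end{align*}
In particular, the error is always $O_p(\log d/\sqrt n)$, and it is $O_p(w_n)$ if and only if
\begin{align}\label{cond}
\sqrt{n\log d}\,/N=O_p(1).
\end{align}
\end{theorem}

\begin{remark}
Theorem~1 of \citet{Xu2025} has $\Sigma$ in place of $dS$. That target cannot be right under pervasive factors, because
$\|dS-\Sigma\|_{\max}\ge\|dS-\Sigma\|/d\ge(s_0-p_0)/m+o(1)$.
The proof of their Lemma~5 bounds a mean of squares by the square of the mean. The bias itself is known: see \citet{Durre2016} and \citet{Ding2024}. The factor $\kappa$ appears in Proposition~1 of \citet{Xu2026}. We use the corrected targets throughout, so none of the failures below is due to this bias.
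\end{remark}

When \eqref{cond} fails, the entrywise rate worsens by at most a factor $\sqrt{\log d}$. After the POET step the loss is a power of $d$.

\begin{theorem}\label{t:poet}
Let Assumptions~\ref{a1} and~\ref{a2} hold, and apply POET to $\hS_S$.
\begin{itemize}
\item[(i)] Suppose \eqref{cond} holds. For each $\eps>0$ there are constants $C_1,C_2$ such that, for $\tau=C_1w_n$ and large $n$, with probability at least $1-\eps$,
\begin{align*}
\|\hS_u^\tau-\kappa\Sigma_u\|+\|(\hS^\tau)^{-1}-\kappa^{-1}V\|\le C_2m_dw_n^{1-v}.
\end{align*}
\item[(ii)] For every choice of $\tau$, $\|\hS_u^\tau-\kappa\Sigma_u\|\ge\beta_n-O_p(w_n)$.
\item[(iii)] Suppose $N=o_p(\sqrt{n\log d})$. Let $\tau=o_p(\log d/N)$, possibly data dependent; this includes every $\tau=O_p(w_n)$. For each $\delta\in(0,1/2)$, w.h.p.,
\begin{align*}
\|\hS_u^\tau\|\ge\lambda_{m+1}(\hS^\tau)\ge d^{1-\delta}/\sqrt n ,
\end{align*}
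and either $\hS^\tau$ is singular or $\|(\hS^\tau)^{-1}-\kappa^{-1}V\|\ge c$.
\end{itemize}
\end{theorem}

The next proposition evaluates $N$ in standard cases.

\begin{proposition}\label{p:N}
Let the radii be i.i.d.
\begin{itemize}
\item[(i)] If $\E\xi_1^{-q}=O\{(\E\xi_1^{-1})^q\}$ for a fixed $q\in(1,2]$, these moments being finite, then $n^{q/2}/N=O_p(1)$.
\item[(ii)] Suppose that, for a fixed $a>0$, $x^{-a}\Pr(\xi_1\le x\sqrt d)$ is bounded above and away from zero, uniformly in $x\in(0,1]$ and large $d$. Then
\begin{align*}
N\asymp_p\ \sqrt n,\quad \sqrt n\log n,\quad n^{a/2},\quad n/\log n,\quad n
\end{align*}
for $a<1$, $a=1$, $1<a<2$, $a=2$ and $a>2$, respectively.
\end{itemize}
\end{proposition}

Thus an inverse moment of order $3/2$ implies \eqref{cond} throughout Assumption~\ref{a1}, and any order above one suffices when $d$ is polynomial in $n$. For an example in the other direction, take the symmetric variance-gamma law $X=\mu+\sqrt W\,\Sigma^{1/2}z$, where $W$ is gamma distributed with shape $k$ and independent of $z$. It satisfies (ii) with $a=2k$. If $k<1/2$, then Theorem~\ref{t:poet}(iii) applies, although $X$ has moments of every order. If $k=1/2$, then \eqref{cond} holds exactly when $\log d=O(\log^2n)$.

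\subsection{The critical threshold}

A larger threshold can restore consistency, and we now find how large it must be. The critical value is determined by a single radial law:
\begin{align}\label{extreme}
\xi_i=\varrho\exp(-1/W_i),\qquad W_1,\dots,W_n\ \text{i.i.d.\ uniform on }(0,1).
\end{align}
The scale $\varrho$ plays no role, and may be chosen so that $\E\xi_i^2=d$. The limits under \eqref{extreme} involve
\begin{align*}
Z=\Big(s_0+\sum_{j=1}^ms_j\omega_j^2\Big)^{1/2},
\end{align*}
which has a continuous distribution with support $[\sqrt{s_0},\infty)$.

\begin{theorem}\label{t:crit}
Let Assumptions~\ref{a1} and~\ref{a2} hold, and let $\Sigma_u$ have constant diagonal. Fix $\theta>0$, put
\begin{align}\label{tau}
\tau=2\theta\,n^{-1/2}\log(d/\sqrt n),
\end{align}
and suppose $m_d\tau^{1-v}\to0$. Apply POET to $\hS_S$.
\begin{itemize}
\item[(i)] If $\theta>\sqrt{s_0}$, then $\|\hS_u^\tau-\kappa\Sigma_u\|=o_p(1)$ for every radial law.
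\item[(ii)] Under \eqref{extreme}, for every $x>0$,
\begin{align*}
\Pr(\|\hS_u^\tau-\kappa\Sigma_u\|>x)\to\Pr(Z<s_0/\theta).
\end{align*}
This limit is positive if and only if $\theta<\sqrt{s_0}$.
\end{itemize}
\end{theorem}

The limit in (ii) does not depend on $x$, so asymptotically the error either vanishes or diverges.

\subsection{Estimating the number of spikes}

Fix an integer $M\ge m+1$ and put $R_j=\sum_{l=j+1}^{n-1}\lambda_l(\hS)$. Building on \citet{Ahn2013}, \citet{Xu2025} use
\begin{align*}
\hat m_{ER}=\mathop{\arg\max}_{1\le j\le M}\frac{\lambda_j(\hS)}{\lambda_{j+1}(\hS)},\qquad
\hat m_{GR}=\mathop{\arg\max}_{1\le j\le M}\frac{\log\{1+\lambda_j(\hS)/R_{j-1}\}}{\log\{1+\lambda_{j+1}(\hS)/R_j\}}.
\end{align*}
When $N\asymp_p\sqrt n$, the eigenvalues of $\hS_S$ with indices $m$, $m+1$ and $m+2$ are of orders $d$, $d/\sqrt n$ and $d/n$. Two consecutive ratios are then of the same order, and the constants decide which is larger.

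\begin{theorem}\label{t:num}
Let Assumption~\ref{a1} hold and take $\hS=\hS_S$.
\begin{itemize}
\item[(i)] If $\sqrt n/N=o_p(1)$, then $\hat m_{ER}=\hat m_{GR}=m$ w.h.p.
\item[(ii)] If $d/n\to\infty$ and $s_m>s_0$, then $\hat m_{ER}=m$ w.h.p.\ for every radial law.
\item[(iii)] If $d/n\to\infty$, then under \eqref{extreme},
\begin{align*}
\Pr(\hat m_{ER}=m+1)&\to\Pr(Z^2<s_0^2/s_m),\\
\Pr(\hat m_{GR}=m+1)&\to\Pr\Big[Z^2<\frac{s_0}{\log\{1+s_m/(s_m+s_0)\}}\Big].
\end{align*}
The first limit is positive if and only if $s_m<s_0$. The second is always positive.
\end{itemize}
\end{theorem}

\begin{remark}
For $m=1$, the condition $s_1>s_0$ means that $p_1$ exceeds approximately $0.73$. At $p_1=1/2$, the limits in (iii) are about $0.81$ and $0.97$. The original growth ratio of \citet{Ahn2013} divides $\lambda_j$ by $R_j$ instead of $R_{j-1}$. For that version the same proof gives the critical value $s_m=(e-1)s_0$.
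\end{remark}

\section{Limits of Estimation based on Tyler's M-estimator}

POET-TME applies the POET step to
\begin{align*}
\hS_T=\frac dn\sum_{i=1}^n\frac{(X_i-\hmu)(X_i-\hmu)^\T}{(X_i-\hmu)^\T\hat V(X_i-\hmu)}.
\end{align*}
We keep the hypothesis on the pilot made in Theorem~5 of \citet{Xu2025}.

\begin{assumption}\label{a3}
The symmetric matrix $\hat V$, which may depend on the data, satisfies $\|\hat V-V\|=O_p(w_n)$.
\end{assumption}

The choice $\hat V=V$ is allowed, so the failures below persist with a perfect pilot. Dividing the pilot by $\kappa$ multiplies $\hS_T$ by $\kappa$, so pilots that estimate $\kappa^{-1}V$ at this rate are covered after rescaling.

\begin{theorem}\label{t:tyler}
Let Assumptions~\ref{a1} and~\ref{a3} hold and take $\hS=\hS_T$.
\begin{itemize}
\item[(i)] Theorems~\ref{t:max}, \ref{t:poet} and~\ref{t:num}(i) remain true with $(\hS_S,dS,\kappa)$ replaced by $(\hS_T,\Sigma,1)$.
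\item[(ii)] Under the conditions of Theorem~\ref{t:crit} and the law \eqref{extreme}, for all $\theta>0$ and $x>0$,
\begin{align*}
\Pr(\|\hS_u^\tau-\Sigma_u\|>x)\to\Pr(Z>\theta/p_0)>0.
\end{align*}
\item[(iii)] Under \eqref{extreme}, both $\hat m_{ER}$ and $\hat m_{GR}$ satisfy $\liminf\Pr(\hat m=m+1)>0$, whatever the values of $p_1,\dots,p_m$.
\end{itemize}
\end{theorem}

\begin{remark}
The two methods differ for the following reason. Under \eqref{extreme}, about $Z\sqrt n$ centered observations share one direction, and a fraction $s_0/Z^2$ of its squared length is idiosyncratic. Euclidean normalization preserves this fraction, so the effect is proportional to $1/Z$ and is bounded. Tyler's normalization essentially ignores the factor part of the length, so the effect is proportional to $Z$ and is unbounded.
\end{remark}

\section{Estimators for Arbitrary Radial Laws}

Let $t_n$ be $w_n$ times the harmonic mean of the $\hat r_i$, and define damping weights by
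\begin{align}\label{damp}
t_n=\frac{nw_n}{\sum_{i=1}^n\hat r_i^{-1}},\qquad \pi_i=\min(1,\hat r_i/t_n).
\end{align}
Let $\check\Sigma_S$ and $\check\Sigma_T$ be obtained from $\hS_S$ and $\hS_T$ by multiplying the $i$-th summand by $\pi_i^2$. Since $\sum_it_n/\hat r_i=nw_n$, at most $\sqrt{n\log d}$ summands change. Up to scale, $\check\Sigma_S$ is the Winsorized sign covariance matrix of \citet{Raymaekers2019}, with a different cutoff.

\begin{theorem}\label{t:fix}
Let Assumption~\ref{a1} hold, and for $\check\Sigma_T$ let Assumption~\ref{a3} hold as well. For every radial law,
\begin{align*}
\|\check\Sigma_S-dS\|_{\max}=O_p(w_n),\qquad\|\check\Sigma_T-\Sigma\|_{\max}=O_p(w_n),
\end{align*}
and $\hat m_{ER}=\hat m_{GR}=m$ w.h.p.\ for either matrix. Under Assumption~\ref{a2}, the conclusion of Theorem~\ref{t:poet}(i) holds for $\check\Sigma_S$, and for $\check\Sigma_T$ with $\kappa$ replaced by $1$.

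If the radii are i.i.d.\ and $\|X_1-\mu\|^{-1}/\E\|X_1-\mu\|^{-1}$ has bounded sub-Gaussian norm, as in \citet{Xu2025}, then $\check\Sigma_S=\hS_S$ and $\check\Sigma_T=\hS_T$ w.h.p.
\end{theorem}

Pairwise differences, as in \citet{Han2018}, also avoid conditions on small radii. They require either a sum over all pairs or a halving of the sample, and damping requires neither.

\section{Conclusion}

Under our assumptions, condition \eqref{cond} is the exact replacement for the inverse-moment condition behind the entrywise rates of POET-SS and POET-TME. Over all radial laws, the sign-based threshold and eigenvalue ratio have finite critical constants, while their Tyler counterparts have none. We have not settled the boundary cases $\theta=\sqrt{s_0}$ and $s_m=s_0$, the critical factor strength when $d/n$ is bounded, or the range in which $\log d$ is at least of order $\sqrt n$.

\section{Appendix}
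\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Assumption~\ref{a1} is in force. We take $\mu=0$ and relabel the sample so that $\xi_1\le\dots\le\xi_n$. The $z_i$ remain i.i.d.\ and independent of the radii. We write $x\lesssim y$ if w.h.p.\ $x\le Ly$ for some $L=O_p(1)$ that does not depend on the indices involved.

Let $\Gamma\in\mathbb R^{d\times m}$ hold the leading eigenvectors of $\Sigma$, let $\Lambda$ be the diagonal matrix of their eigenvalues, and put $P=I-\Gamma\Gamma^\T$. Then $\sigma^2:=\tr(P\Sigma)/d\to p_0>0$. Define
\begin{gather*}
Y_i=\Sigma^{1/2}z_i,\qquad f_i=\Gamma^\T z_i,\qquad \phi_i=1+\|f_i\|,\qquad e_i=PY_i,\qquad u_i=e_i/\|e_i\|,\\
r_i=\|X_i\|,\qquad U_i=X_i/r_i,\qquad T=\sum_{i=1}^nU_i .
\end{gather*}
Thus $Y_i=\Gamma\Lambda^{1/2}f_i+e_i$ with $f_i$ and $e_i$ independent. Let $\mathcal U$ be the matrix with rows $u_i^\T$.

\subsection{Useful Lemmas}

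\begin{lemma}\label{l:pop}
The rows of $\Gamma$ have norm at most $Cd^{-1/2}$. The matrix $S$ has the eigenvectors of $\Sigma$, $\lambda_j(S)\to s_j$ for $j\le m$, $\|dPS-\kappa P\Sigma\|=O(1/d)$, and $\kappa\to s_0/p_0>1$. Under Assumption~\ref{a2},
\begin{align*}
\|P\Sigma-P\Sigma_uP\|=O(1/d),\qquad\|P\Sigma-\Sigma_u\|_{\max}=O(d^{-1/2}),\qquad m_d\ge c.
\end{align*}
\end{lemma}

\begin{proof}
The first claim follows from $\Sigma\succeq cd\,\Gamma\Gamma^\T$ and $\Sigma_{jj}\le C$. Write $\lambda_j=\lambda_j(\Sigma)$ and $Q=\sum_{k\le d}\lambda_k\omega_k^2$, with i.i.d.\ standard normal $\omega_k$. It is known that $S$ has the eigenvectors of $\Sigma$ and the eigenvalues $\lambda_j\E(\omega_j^2/Q)$, in the same order \citep{Durre2016}. Bounded convergence gives the limits $s_j$. Gaussian integration by parts gives
\begin{align*}
\E(\omega_j^2/Q)=\E(1/Q)-2\lambda_j\E(\omega_j^2/Q^2).
\end{align*}
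For $j>m$ the last term is $O(d^{-2})$, because $Q\ge c\sum_k\omega_k^2$. This proves the bound on $dPS-\kappa P\Sigma$. Taking traces gives $\kappa\sigma^2\to s_0$. By Jensen's inequality, $s_0=p_0\E\{(p_0+\sum_{k\le m}p_k\omega_k^2)^{-1}\}>p_0$.

Under Assumption~\ref{a2}, $\|PBB^\T\|=\|P\Sigma-P\Sigma_u\|\le C$ and $\lambda_m(BB^\T)\ge cd$, so $\|PB\|^2\le C/d$. This bounds $P\Sigma-P\Sigma_uP=PBB^\T P$. The bound on the rows of $\Gamma$ gives $\|P\Sigma_uP-\Sigma_u\|_{\max}\le Cd^{-1/2}$. Finally, $(P\Sigma)_{jj}\ge cP_{jj}\ge c/2$, so $\Sigma_{u,jj}$ and hence $m_d$ are bounded away from zero.
\end{proof}

\begin{lemma}\label{l:stab}
If a possibly random $t$ satisfies $H_1(t)\asymp_p\sqrt n$, then $H_2(t)\asymp_pn/N$.
\end{lemma}

\begin{proof}
It suffices to show that $s<t$ and $H_1(t)\le LH_1(s)$ imply $H_2(s)\le H_2(t)\le4L^2H_2(s)$. This is clear if $t\le2Ls$. Otherwise, the indices with $\xi_i>2Ls$ contribute at most $H_1(2Ls)/(2L)\le H_1(s)/2$ to $H_1(s)$. Each remaining term of $H_1(s)$ is at least $1/(2L)$. Hence $H_2(s)\ge H_1(s)/(4L)\ge H_1(t)/(4L^2)\ge H_2(t)/(4L^2)$.
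\end{proof}

\begin{lemma}\label{l:gauss}
\begin{itemize}
\item[(a)] Uniformly in $i\ne k$, we have $\|z_i\|^2/d=1+o_p(1)$, $\|e_i\|^2/d=\sigma^2+o_p(1)$, $u_i^\T u_k=o_p(1)$ and $\phi_i+|u_i^\T T|=O_p(\sqrt{\log n})$. Also $\|\mathcal U\|\le1+C\sqrt{n/d}+o_p(1)$.
\item[(b)] We have $\max_j\sum_i\phi_i^2Y_{ij}^2\lesssim n$. For fixed $q>0$, uniformly over $1\ge x_1\ge\dots\ge x_n\ge0$,
\begin{align*}
\sum_ix_i\phi_i^q\lesssim\sum_ix_i\lesssim\sum_ix_i\phi_i^{-q},\qquad\max_j\sum_ix_iY_{ij}^2\lesssim\sum_ix_i+\log d.
\end{align*}
\item[(c)] $\|PT\|^2/n=s_0+o_p(1)$, and $\|T\|/\sqrt n\to Z$ in distribution. There is a centered Gaussian vector $G$ with covariance $P\Sigma/\sigma^2$ such that, for a scalar $1+o_p(1)$,
\begin{align*}
\big\|\sqrt d\,PT/\|PT\|-\{1+o_p(1)\}G\big\|=O_p(1).
\end{align*}
\item[(d)] We have $c\le\var(G_j)\le C$. Fix $\eps\in(0,1)$ and let $b\to\infty$ with $b=o(d)$. W.h.p.\ at least $c_\eps d/b$ coordinates satisfy $G_j^2\ge2(1-\eps)\var(G_j)\log b$. In particular $\|G\|_{\max}^2\asymp_p\log d$.
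\end{itemize}
\end{lemma}

\begin{proof}
(a) The claims on $z_i$, $e_i$, $u_i^\T u_k$ and $\phi_i$ follow from Gaussian tail bounds and a union bound. For a $d\times n$ standard Gaussian matrix $\mathcal Z$ and a fixed matrix $K$, the Chevet--Gordon inequality states that $\E\|K\mathcal Z\|\le\|K\|_F+\sqrt n\|K\|$ \citep{Gordon1985}. With $K=(P\Sigma)^{1/2}$ and Gaussian concentration, this bounds $\|\mathcal U\|$. Next, $\sum_k(u_i^\T U_k)^2\le\|\mathcal U\|^2$, and changing the signs of the $z_k$ preserves both their law and $\|\mathcal U\|$. By Hoeffding's inequality, $|\sum_{k\ne i}u_i^\T U_k|\le2\|\mathcal U\|\sqrt{\log n}$ except with probability $2n^{-2}$. A union bound over $i$ finishes (a).

(b) Gaussian concentration for the $\ell_4$ norm gives $\max_j\sum_iY_{ij}^4\lesssim n+\log^2d\lesssim n$. The first claim follows by the Cauchy--Schwarz inequality. By summation by parts, it suffices to prove the others for $x=(1,\dots,1,0,\dots,0)$, uniformly in the number $k$ of ones. The law of $\phi_i$ does not depend on $n$ or $d$. By the strong law, the running averages of $\phi_i^q$ are bounded above and those of $\phi_i^{-q}$ are bounded away from zero. Finally, $\sum_{i\le k}Y_{ij}^2\le C(k+\log d)$ except with probability $d^{-3}$, and there are at most $d^2$ pairs $(k,j)$.

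(c) We have $\|PT\|^2=\sum_i\|PU_i\|^2+\sum_{i\ne k}U_i^\T PU_k$. The first sum is $ns_0+o_p(n)$. The second is centered, with variance at most $2n^2\|PS\|_F^2\le Cn^2/d$. The central limit theorem for $\Gamma^\T T$ then gives the limit $Z$.

Put $\bar r_i^2=\|\Lambda^{1/2}f_i\|^2+\sigma^2d$ and $\varsigma=\sigma(\sum_i\bar r_i^{-2})^{1/2}$, and define $G$ by $\varsigma G=\sum_ie_i/\bar r_i$. Given the $f_i$, it has the stated law. W.h.p.,
\begin{align*}
\big|\|Y_i\|^{-1}-\bar r_i^{-1}\big|\le Cd^{-3/2}\big|\|e_i\|^2-\sigma^2d\big|\quad\text{for all }i.
\end{align*}
The squares of the right sides sum to $O_p(n/d^2)$, and the matrix with columns $e_i$ has norm $O_p(\sqrt d)$. Hence $\|PT-\varsigma G\|=O_p(\sqrt{n/d})$. Multiply by $\sqrt d/\|PT\|$. The resulting coefficient of $G$ is $1+o_p(1)$, as one sees by taking norms and using $\|G\|^2/d=1+o_p(1)$.

(d) The variance bounds follow from $cP\preceq P\Sigma\preceq CP$ and Lemma~\ref{l:pop}. The correlation matrix of $G$ therefore has bounded norm, so each row has at most $C/\eps^2$ entries above $\eps/2$. Choose greedily $c\eps^2d$ coordinates with pairwise correlations at most $\eps/2$, and split them into blocks of size $\lceil b\rceil$. By Slepian's inequality, the largest standardized coordinate of a block stochastically dominates $\sqrt{\eps/2}\,\omega_0+\sqrt{1-\eps/2}\max_{1\le j\le b}\omega_j$, with i.i.d.\ standard normal $\omega_j$. This exceeds $\{2(1-\eps)\log b\}^{1/2}$ w.h.p. By Markov's inequality, w.h.p.\ at least half of the blocks contain such a coordinate. The upper bound on $\|G\|_{\max}$ is a union bound.
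\end{proof}

The next lemma describes the spatial median for arbitrary radii. Put
\begin{gather*}
\rho=\|\hmu\|,\qquad\rp=\|P\hmu\|,\qquad h=P\hmu/\rp,\qquad g=\sqrt d\,\hmu/\rp,\\
\alpha_i=\min(1,\rho/\xi_i),\qquad b_i=\rp/\hat r_i .
\end{gather*}
The $\alpha_i$ are nonincreasing in $i$, so Lemma~\ref{l:gauss}(b) applies to them although they depend on the data. By optimality of $\hmu$, there are vectors $\hat U_i$ with $\|\hat U_i\|\le1$, $X_i-\hmu=\hat r_i\hat U_i$ and $\sum_i\hat U_i=0$. Put $\Delta_i=U_i-\hat U_i$, so that $\sum_i\Delta_i=T$.

\begin{lemma}\label{l:med}
W.h.p.\ $\rp>0$ and all $\hat r_i>0$. Moreover:
\begin{itemize}
\item[(a)] $\sum_i\|\Delta_i\|^2\le2\|T\|$, $\ \sum_ib_i=\|PT\|+O_p(n^{1/4})$, and $\big\|h-PT/\|PT\|\big\|=o_p(1)$.
\item[(b)] Uniformly in $i$, $\|P(X_i-\hmu)\|^2=\{1+o_p(1)\}(\|PX_i\|^2+\rp^2)$.
\item[(c)] $\rho\lesssim\rp$, $\ \sum_i\alpha_i\asymp_p\sqrt n$, $\ \sum_i\alpha_i^2\asymp_pn/N$, and
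$\rho/\alpha_i\lesssim\|P(X_i-\hmu)\|\le\hat r_i\lesssim\phi_i\rho/\alpha_i$.
\item[(d)] $\max_j\sum_i\alpha_i|Y_{ij}|\lesssim\sqrt n$, $\ \|g\|\lesssim\sqrt d$, and $\|g-G\|_{\max}=o_p(\sqrt{\log d})$.
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{\emph{Step I. A deterministic inequality.}} Since $T\ne0$ almost surely, $\rho>0$. From $\hmu=r_iU_i-\hat r_i\hat U_i$ and $\hat r_i\|\hat U_i\|^2=\hat r_i$, we get
\begin{align*}
\Delta_i^\T\hmu=(r_i+\hat r_i)(1-U_i^\T\hat U_i)\ge\tfrac12(r_i+\hat r_i)\|\Delta_i\|^2 .
\end{align*}
Summing over $i$ gives
\begin{align}\label{key}
\sum_i(r_i+\hat r_i)\|\Delta_i\|^2\le2\rho\|T\|.
\end{align}
As $r_i+\hat r_i\ge\rho$, it follows that $\sum_i\|\Delta_i\|^2\le2\|T\|\lesssim\sqrt n$.

\textbf{\emph{Step II. The direction of $P\hmu$.}} If $\rp=0$, each $P\Delta_i$ is a multiple of $u_i$, so $\|PT\|\le\|\mathcal U\|(2\|T\|)^{1/2}$. By Lemma~\ref{l:gauss}(a,c), this has probability tending to zero.

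Call $i$ exceptional if $|u_i^\T h|>0.9$. W.h.p.\ at most one index is exceptional, because $(u_i^\T h)^2+(u_k^\T h)^2\le1+|u_i^\T u_k|$ for $i\ne k$. For any other index, $\hat r_i>0$ and $P\Delta_i=\vartheta_iu_i+b_ih$ for a scalar $\vartheta_i$, with $\vartheta_i^2+b_i^2\le10\|\Delta_i\|^2$. Writing $\sum'$ for the sum over these indices, we obtain
\begin{align*}
\Big\|PT-h\sum\nolimits'b_i\Big\|\le2+\|\mathcal U\|(20\|T\|)^{1/2}\lesssim n^{1/4}.
\end{align*}
Hence $\|h-PT/\|PT\|\|\lesssim n^{-1/4}$. Lemma~\ref{l:gauss}(a) now gives $\max_i|u_i^\T h|=o_p(1)$, so w.h.p.\ no index is exceptional. This proves (a) and (b).

\textbf{\emph{Step III. The size of $\hmu$.}} By Lemma~\ref{l:gauss}(a), w.h.p.\ $c\xi_i\le\|PX_i\|\le r_i\le C\phi_i\xi_i$ for all $i$. Then (b) gives $b_i\le C\alpha_i$, and (a) gives $\sqrt n\lesssim\sum_i\alpha_i$.

Let $\varphi_i$ be the angle between $U_i$ and $\hmu$. Its sine is the distance from $U_i$ to the line spanned by $\hmu$. This is at least the distance from $PU_i$ to the line spanned by $h$, so $\sin\varphi_i\ge c/\phi_i$. Since $\max(\rho,r_i)\sin\varphi_i\le\hat r_i\le\rho+r_i$, we have
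\begin{align}\label{two}
c\alpha_i/\phi_i\le\rho/\hat r_i\le C\phi_i\alpha_i .
\end{align}
The component of $\Delta_i$ orthogonal to $U_i$ has length $(\rho/\hat r_i)\sin\varphi_i$. Thus \eqref{key} implies $\sum_i(\rho/\hat r_i)\sin^2\varphi_i\le2\|T\|$, and so $\sum_i\alpha_i\phi_i^{-3}\lesssim\sqrt n$. By Lemma~\ref{l:gauss}(b), $\sum_i\alpha_i\lesssim\sqrt n$, and then \eqref{two} gives $\sum_i\rho/\hat r_i\lesssim\sqrt n$. Dividing by $\sum_ib_i$ gives $\rho\lesssim\rp$. The rest of (c) follows from Lemma~\ref{l:stab}, (b) and \eqref{two}.

\textbf{\emph{Step IV. The coordinates of $\hmu$.}} The Cauchy--Schwarz inequality, Lemma~\ref{l:gauss}(b) and $\log d=o(\sqrt n)$ give the first claim of (d). The second follows from (c). The equation $\sum_i\hat U_i=0$ can be written as
\begin{align*}
g\sum_ib_i=\sqrt d\,PT+\sqrt d\,\Gamma\Gamma^\T T+\sqrt d\sum_i(r_i/\hat r_i-1)U_i .
\end{align*}
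Here $|r_i/\hat r_i-1|\le\rho/\hat r_i\lesssim\alpha_i$ and $\sqrt d|U_{ij}|\lesssim|Y_{ij}|$. With Lemma~\ref{l:pop}, this shows that the last two terms have max norm $O_p(\sqrt n)$. By (a) and Lemma~\ref{l:gauss}(c), $\|g-\{1+o_p(1)\}G\|_{\max}=O_p(1)$.
\end{proof}

We now treat the four estimators together. Let $(\hat A,A,\Theta,\varkappa)$ be $(I,I,dS,\kappa)$ in the \emph{sign case} and $(\hat V,V,\Sigma,1)$ in the \emph{Tyler case}, where Assumption~\ref{a3} is imposed. Let $\pi_i=1$ in the \emph{undamped} case, and let $\pi_i$ be as in \eqref{damp} in the \emph{damped} case. Put
\begin{align*}
\hat D_i^2=(X_i-\hmu)^\T\hat A(X_i-\hmu),\qquad
y_i=\frac{\pi_i(X_i-\hmu)}{\hat D_i},\qquad
a_i=\frac{\pi_i\rp}{\hat D_i},\qquad\eta=\frac1n\sum_ia_i^2 .
\end{align*}
The estimator is $\hS=(d/n)\sum_iy_iy_i^\T$.

\begin{lemma}\label{l:exp}
In all cases, $a_i\lesssim\alpha_i$, $\|y_i\|\lesssim\phi_i$ and $\eta\lesssim n^{-1/2}$. In the undamped case $\eta\asymp_p1/N$, and in the damped case $\eta\lesssim(n\log d)^{-1/2}$. Moreover,
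\begin{align}\label{exp1}
\|\hS-\Theta-\eta gg^\T\|_{\max}\lesssim w_n,\qquad\|\hS-\Theta\|_F\lesssim dw_n,\qquad\|\hat P-P\|\lesssim w_n,
\end{align}
where $\hat P$ projects onto the kernel of $\hat L$. Under Assumption~\ref{a2},
\begin{align}\label{exp2}
\|\hS_u-\varkappa\Sigma_u-\eta gg^\T\|_{\max}\lesssim w_n .
\end{align}
\end{lemma}

\begin{proof}
\textbf{\emph{Step I. The weights.}} Write $\|x\|_A^2=x^\T Ax$ and $D_i=\|X_i-\hmu\|_A$. Since $cP\preceq A\preceq CI$, Lemma~\ref{l:med}(c) gives $\rho/\alpha_i\lesssim D_i\lesssim\phi_i\rho/\alpha_i$ and $\hat r_i/D_i\lesssim\phi_i$. Therefore
\begin{align}\label{pilot}
|\hat D_i^2/D_i^2-1|\lesssim w_n\phi_i^2\lesssim w_n\log n=o(1).
\end{align}
This gives the bounds on $a_i$ and $y_i$, and $\eta\lesssim1/N\le n^{-1/2}$. In the undamped case we also have $\alpha_i/\phi_i\lesssim a_i$, so $\eta\asymp_p1/N$ by Lemmas~\ref{l:gauss}(b) and~\ref{l:med}(c). In the damped case, $t_n=\rp nw_n/\sum_ib_i\asymp_p\rp\sqrt{\log d}$. Hence
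\begin{align*}
a_i\le\frac{\hat r_i\rp}{t_n\hat D_i}\lesssim\frac{\phi_i}{\sqrt{\log d}},\qquad
\eta\lesssim\frac{\sum_i\alpha_i\phi_i}{n\sqrt{\log d}}\lesssim\frac1{\sqrt{n\log d}},
\end{align*}
and $1-\pi_i\le\min(1,t_n/\hat r_i)\lesssim\min(1,\alpha_i\sqrt{\log d})$.

\textbf{\emph{Step II. The initial estimator.}} Put $\tilde Y_i=\sqrt d\,X_i/\|X_i\|_A$ and $c_i=\pi_i\|X_i\|_A/\hat D_i$. Then $\sqrt d\,y_i=c_i\tilde Y_i-a_ig$, so
\begin{align*}
\hS-\eta gg^\T=\frac1n\sum_i\tilde Y_i\tilde Y_i^\T+\frac1n\sum_i(c_i^2-1)\tilde Y_i\tilde Y_i^\T-\frac1n\sum_ia_ic_i(\tilde Y_ig^\T+g\tilde Y_i^\T).
\end{align*}
We have $|\tilde Y_{ij}|\le C\sqrt d|Y_{ij}|/\|z_i\|$. The right side has bounded sub-Gaussian norm, since $z_i/\|z_i\|$ is uniform on the sphere and $\Sigma_{jj}\le C$. The first term has mean $\Theta$, so $\|\Theta\|_{\max}\le C$. By Bernstein's inequality, this term is within $O_p(w_n)$ of $\Theta$ in max norm.

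The triangle inequality gives $|\|X_i\|_A/D_i-1|\le\|\hmu\|_A/D_i\lesssim\alpha_i$. With Step I, we get $c_i\lesssim1$ and
\begin{align*}
|c_i^2-1|\lesssim\min(1,\alpha_i\sqrt{\log d})+w_n\phi_i^2 .
\end{align*}
Also $|\tilde Y_{ij}\tilde Y_{ik}|\lesssim Y_{ij}^2+Y_{ik}^2$. By Lemma~\ref{l:gauss}(b), the second term has max norm $O_p(w_n)$. So does the third, by Lemma~\ref{l:med}(d). This proves the first bound in \eqref{exp1}. The rows of $\eta gg^\T$ have norm at most $\eta\|g\|_{\max}\|g\|\lesssim\sqrt d\,w_n$. Hence all rows of $\hS-\Theta$ have norm $\lesssim\sqrt d\,w_n$, which gives the second bound.

\textbf{\emph{Step III. Removing the factors.}} This step is a variant of the argument in \citet{Fan2018}. Choose $c_0>0$ with $\lambda_m(\Theta)\ge3c_0d$. Let $\psi(x)$ equal $0$ for $x\le c_0d$, equal $1/x$ for $x\ge2c_0d$, and be linear in between. Then $|\psi|\le C/d$, and $\psi$ has Lipschitz constant at most $C/d^2$. A Lipschitz function acts on symmetric matrices with the same constant in Frobenius norm, so $\|\psi(\hS)-\psi(\Theta)\|\lesssim w_n/d$.

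By Weyl's inequality, w.h.p.\ $I-\hat P=\hS\psi(\hS)$ and $\hat L=\hS\psi(\hS)\hS$. Likewise $I-P=\Theta\psi(\Theta)$ and $\Theta-P\Theta=\Theta\psi(\Theta)\Theta$. The third bound in \eqref{exp1} follows. The rows of $\Theta$ have norm $O(\sqrt d)$, so the row bound of Step II gives $\|\hat L-(\Theta-P\Theta)\|_{\max}\lesssim w_n$. Finally, $\|P\Theta-\varkappa\Sigma_u\|_{\max}=O(d^{-1/2})=O(w_n)$ by Lemma~\ref{l:pop}. This proves \eqref{exp2}.
\end{proof}

\begin{lemma}\label{l:eta}
Consider the undamped estimators. In the sign case, $\sqrt n\,\eta\le\sqrt{s_0}+o_p(1)$ for every radial law. Under \eqref{extreme}, $\sqrt n\,\eta$ converges in distribution to $s_0/Z$ in the sign case and to $p_0Z$ in the Tyler case.
\end{lemma}

\begin{proof}
In the sign case $a_i=b_i$. By Lemma~\ref{l:med}(a,b), $\max_ib_i\le1+o_p(1)$ and $\sum_ib_i=\sqrt{ns_0}+o_p(\sqrt n)$. This proves the first claim.

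Now assume \eqref{extreme}, with $\varrho=1$ by scale invariance. At most $\sum_i\alpha_i\lesssim\sqrt n$ radii lie below $\rho$. Hence w.h.p.\ $\rho<1$, and $1/\log(1/\rho)\lesssim n^{-1/2}$. The condition $\rho/n\le\xi_i\le n\rho$ therefore confines $W_i$ to an interval of length $O_p(\log n/n)$. W.h.p.\ every interval of length $n^{-3/4}$ contains $O(n^{1/4})$ of the $W_i$, so only $o_p(\sqrt n)$ indices satisfy this condition.

If $\xi_i>n\rho$, then $\alpha_i\le1/n$ and $\|\Delta_i\|\le2\rho/r_i\le C/n$. The indices with $\xi_i<\rho/n$ are $1,\dots,k$ for some $k\lesssim\sqrt n$. For these, uniformly, $\|\hat U_i+\hmu/\rho\|\le2r_i/\rho=o_p(1)$. Kolmogorov's maximal inequality gives $\|\sum_{i\le k}U_i\|\lesssim n^{1/4}$. Thus $\sum_i\Delta_i=T$ becomes
\begin{align*}
\|T-k\hmu/\rho\|=o_p(\sqrt n).
\end{align*}
It follows that $k=\|T\|+o_p(\sqrt n)$ and $\rp/\rho=\|PT\|/\|T\|+o_p(1)$. By \eqref{pilot}, $\hat D_i=\{1+o_p(1)\}\|\hmu\|_A$ uniformly for $i\le k$. The other indices contribute $o_p(\sqrt n)$ to $\sum_ia_i^2$. Therefore
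\begin{align*}
\sqrt n\,\eta=\frac{\|T\|}{\sqrt n}\,\frac{\rp^2}{\|\hmu\|_A^2}+o_p(1).
\end{align*}
In the sign case the second factor is $ns_0/\|T\|^2+o_p(1)$. In the Tyler case its reciprocal is $h^\T Vh+O_p(1/d)=G^\T VG/d+o_p(1)$. This tends to $1/p_0$, because $\sigma^2G^\T VG$ is chi-squared with $d-m$ degrees of freedom. Lemma~\ref{l:gauss}(c) completes the proof.
\end{proof}

\begin{lemma}\label{l:thr}
Let $\Sigma_u$ and $\tau$ satisfy the conditions of Theorem~\ref{t:crit}, and put $\mathcal E=\|\hS_u^\tau-\varkappa\Sigma_u\|$. For all $\eps\in(0,1)$ and $x>0$,
\begin{align*}
\Pr\{\sqrt n\,\eta\le(1-\eps)\theta,\ \mathcal E>x\}\to0,\qquad
\Pr\{\sqrt n\,\eta\ge(1+\eps)\theta,\ \mathcal E\le x\}\to0 .
\end{align*}
\end{lemma}

\begin{proof}
Put $\ell=\log(d/\sqrt n)$, which lies between $\frac12\log d$ and $\log d$. Since $\Sigma_u$ has constant diagonal, Lemma~\ref{l:pop} gives $\var(G_j)=1+o(1)$ uniformly. By \eqref{exp2} and Lemma~\ref{l:med}(d),
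\begin{align*}
\hS_u=\varkappa\Sigma_u+\eta GG^\T+E,\qquad\|E\|_{\max}=o_p(\tau).
\end{align*}

Suppose $\sqrt n\,\eta\le(1-\eps)\theta$. W.h.p.\ $\|E\|_{\max}\le\eps\tau/4$ and $\|G\|_{\max}^2\le6\ell$, and then every entry of $\hS_u^\tau-\varkappa\Sigma_u$ is at most $C\tau$ in absolute value. An off-diagonal entry with $\varkappa|\Sigma_{u,jk}|\le\eps\tau/4$ is set to zero unless $|G_jG_k|>2q\ell$, where $q=(1-\eps/2)/(1-\eps)>1$. Let $K$ be the $0$--$1$ matrix indicating $|G_jG_k|>2q\ell$. Then
\begin{align*}
|(\hS_u^\tau-\varkappa\Sigma_u)_{jk}|\le C_\eps\min(|\Sigma_{u,jk}|,\tau)+C\tau(I+K)_{jk},
\end{align*}
so $\mathcal E\le C_\eps m_d\tau^{1-v}+C\tau+C\tau\|K\|_F$. Choose $\gamma\in(1/q,1)$. Since $K_{jk}\le\exp\{\gamma(G_j^2+G_k^2)/2-2\gamma q\ell\}$,
\begin{align*}
\|K\|_F\le e^{-\gamma q\ell}\sum_je^{\gamma G_j^2/2}=O_p(de^{-\gamma q\ell}).
\end{align*}
Hence $\tau\|K\|_F=O_p\{\ell e^{(1-\gamma q)\ell}\}=o_p(1)$. This proves the first limit.

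Suppose $\sqrt n\,\eta\ge(1+\eps)\theta$, and choose $\delta>0$ with $(1+\eps)(1-\delta)^3>1$. Apply Lemma~\ref{l:gauss}(d) with $b=e^{(1-\delta)\ell}$. W.h.p.\ there is a set $J$ of $k\ge c_\delta\sqrt n\,e^{\delta\ell}$ coordinates with $G_j^2\ge2(1-\delta)^3\ell$. Let $\zeta$ have entries $k^{-1/2}\sgn(G_j)$ on $J$ and zero elsewhere. Thresholding moves each entry by at most $\tau$, so
\begin{align*}
\mathcal E\ge\eta(G^\T\zeta)^2-k(\tau+\|E\|_{\max})\ge k\tau\{(1+\eps)(1-\delta)^3-1-o_p(1)\}.
\end{align*}
Since $k\tau\to\infty$, the second limit follows.
\end{proof}

Let $q_j=s_j$ in the sign case and $q_j=p_j$ in the Tyler case, for $0\le j\le m$. Put $\hat\lambda_j=\lambda_j(\hS)/d$.

\begin{lemma}\label{l:eig}
W.h.p.\ $c\le n\hat\lambda_{m+2}\le C$. In the sign case with $d/n\to\infty$, $n\hat\lambda_{m+2}=1+o_p(1)$. W.h.p., each of $\hat m_{ER}$ and $\hat m_{GR}$ equals $m$ if $\mathcal Q<1$ and equals $m+1$ if $\mathcal Q>1$, for a variable
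\begin{align*}
\mathcal Q=\frac{n\eta^2+o_p(1)}{\gamma\cdot n\hat\lambda_{m+2}},\qquad
\gamma=\begin{cases}q_m&\text{for }\hat m_{ER},\\ q_0\log\{1+q_m/(q_m+q_0)\}&\text{for }\hat m_{GR}.\end{cases}
\end{align*}
\end{lemma}

\begin{proof}
By \eqref{exp1}, $\hat\lambda_j=q_j+o_p(1)$ for $1\le j\le m$, and $\tr(\hS)/d=1+o_p(1)$. Let $\mathcal Y$ have rows $y_i^\T$, so that its singular values are $(n\hat\lambda_j)^{1/2}$. With $a=(a_1,\dots,a_n)^\T$,
\begin{align*}
\mathcal YP=-ah^\T+\mathcal R,\qquad\mathcal R=\mathrm{diag}(\pi_i\|PX_i\|/\hat D_i)\,\mathcal U .
\end{align*}
By Lemmas~\ref{l:gauss}(a) and~\ref{l:med}(b) and by \eqref{pilot}, w.h.p.\ $\|\mathcal R\|\le C$. In the sign case with $d/n\to\infty$, they give $\|\mathcal R\|\le1+o_p(1)$. Since $\mathcal Y-\mathcal YP$ has rank at most $m$,
\begin{align*}
(n\hat\lambda_{m+1})^{1/2}\le\|a\|+\|\mathcal R\|,\qquad(n\hat\lambda_{m+2})^{1/2}\le\|\mathcal R\|.
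\end{align*}

For a matching lower bound on $\hat\lambda_{m+1}$, put $F=\mathcal Y\Gamma$. Then w.h.p.\ $F^\T F\succeq cnI$, and $\|F^\T a\|\lesssim\sum_i\alpha_i\phi_i\lesssim\sqrt n$. For a unit vector $\Gamma x+th$ we have $\|\mathcal Y(\Gamma x+th)\|\ge\|Fx-ta\|-\|\mathcal R\|$, and uniformly
\begin{align*}
\|Fx-ta\|^2\ge\tfrac12cn\|x\|^2+t^2\{\|a\|^2-O_p(1)\}\ge\|a\|^2-O_p(1).
\end{align*}
The last step uses $\|a\|^2=n\eta\lesssim\sqrt n$. Hence $(n\hat\lambda_{m+1})^{1/2}=\|a\|+O_p(1)$, which gives $n\hat\lambda_{m+1}^2=n\eta^2+o_p(1)$.

Next fix $j$ and $\eps>0$. W.h.p.\ a positive fraction of the indices have $\|f_i\|\le\eps$, and so $\|U_i-u_i\|\le C\eps$. All but $o_p(n)$ indices have $\|\Delta_i\|\le\eps$ and $\pi_i=1$. Choose $j$ indices with all three properties. The matrix formed by their $\hat U_i$ has smallest singular value at least $1-C\eps\sqrt j-o_p(1)$. For these indices $y_i=(\hat r_i/\hat D_i)\hat U_i$, where the factor is at least $c$, and equals one in the sign case. Thus w.h.p.\ $n\hat\lambda_j\ge c$, and in the sign case $n\hat\lambda_j\ge1-o_p(1)$. This proves the claims on $\hat\lambda_{m+2}$.

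Each estimator maximizes $x_j/x_{j+1}$, where $x_j=\hat\lambda_j$ or $x_j=\log(1+d\hat\lambda_j/R_{j-1})$. The vectors $X_i-\hmu$ are linearly dependent, so $\hS$ has rank at most $n-1$ and $R_j/d=1-\sum_{l\le j}\hat\lambda_l+o_p(1)$. For the growth ratio this gives $x_m=\log\{1+q_m/(q_m+q_0)\}+o_p(1)$, and $x_j=\{1+o_p(1)\}\hat\lambda_j/q_0$ for $m<j\le M+1$. For both estimators, the ratios with $j\notin\{m,m+1\}$ are $O_p(1)$, while $x_m/x_{m+1}\to\infty$ in probability. The maximizer is therefore decided by $\mathcal Q=x_{m+1}^2/(x_mx_{m+2})$, which has the stated form.
\end{proof}

\subsection{Proof of Theorem \ref{t:max}}

\begin{proof}
Put $\beta_n=\eta\|g\|_{\max}^2$. By Lemmas~\ref{l:gauss}(d), \ref{l:med}(d) and~\ref{l:exp}, $\beta_n\asymp_p\log d/N$. By \eqref{exp1}, $\|\hS-\Theta\|_{\max}=\beta_n+O_p(w_n)$. This is $O_p(w_n)$ if and only if $\log d/N=O_p(w_n)$, which is \eqref{cond}. The universal bound follows from $N\ge\sqrt n$.
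\end{proof}

\subsection{Proof of Theorem \ref{t:poet}}

\begin{proof}
(i) We use \eqref{cond} only through $\eta\log d\lesssim w_n$. By \eqref{exp1} and \eqref{exp2}, we can choose $C_1$ so that, with probability at least $1-\eps$ for large $n$,
\begin{align*}
\|\hS_u-\varkappa\Sigma_u\|_{\max}\le\tau/2,\qquad\|\hat P-P\|\le\tau,\qquad\lambda_m(\hat L)\ge cd.
\end{align*}
On this event we argue as in \citet{Bickel2008}. An off-diagonal entry with $\varkappa|\Sigma_{u,jk}|\le\tau/2$ is set to zero, and every entry has error at most $3\tau/2$. So each off-diagonal error is at most $C|\Sigma_{u,jk}|^v\tau^{1-v}$. Summing over rows gives $\|\hS_u^\tau-\varkappa\Sigma_u\|\le C\epsilon_n$, where $\epsilon_n=m_d\tau^{1-v}\to0$.

Put $\hat K=\hat P\hS_u^\tau\hat P+I-\hat P$ and $K=\varkappa P\Sigma+I-P$. By Lemma~\ref{l:pop}, $\|\hat K-K\|\le C\epsilon_n$, and the eigenvalues of $K$ lie in $[c,C]$. Write $\hS^\tau$ in blocks according to the ranges of $I-\hat P$ and $\hat P$. The diagonal blocks have eigenvalues at least $cd$ and $c$, respectively, and the off-diagonal block is bounded. Block inversion gives
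\begin{align*}
\|(\hS^\tau)^{-1}-\{\hat K^{-1}-(I-\hat P)\}\|\le C/d.
\end{align*}
Also $K^{-1}-(I-P)=\varkappa^{-1}PV$ and $\|V-PV\|\le C/d$. These bounds prove (i).

(ii) The diagonal is not thresholded, so the claim follows from \eqref{exp2}.

(iii) Put $\beta=\eta\log d\asymp_p\log d/N$. Then $\beta=o_p(1)$ and $w_n+\tau=o_p(\beta)$. Since $\|\hS^\tau-\hS\|_{\max}\le\tau$, \eqref{exp1} gives
\begin{align*}
\hS^\tau=\Theta+\eta gg^\T+E,\qquad\|E\|_{\max}=o_p(\beta).
\end{align*}
Apply Lemma~\ref{l:gauss}(d) with $b=d^\delta$, together with Lemma~\ref{l:med}(d). W.h.p.\ there is a set $J$ of $k\ge cd^{1-\delta}$ coordinates with $|g_j|\ge c_\delta\sqrt{\log d}$. Let $\zeta$ have entries $k^{-1/2}\sgn(g_j)$ on $J$ and zero elsewhere. By Lemma~\ref{l:pop}, $\|\Gamma^\T\zeta\|\le C\sqrt{k/d}$. Hence
\begin{align*}
\|P\zeta\|_1\le C\sqrt k,\qquad g^\T P\zeta\ge c_\delta\sqrt{k\log d}-O_p(\sqrt k).
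\end{align*}
In particular $P\zeta\ne0$, so the vectors $y=\Gamma x+tP\zeta$ form a space of dimension $m+1$. On this space,
\begin{gather*}
y^\T\Theta y\ge cd\|x\|^2,\qquad\|y\|_1^2\le C(d\|x\|^2+kt^2),\\
(g^\T y)^2\ge\tfrac12t^2(g^\T P\zeta)^2-\|g\|^2\|x\|^2 .
\end{gather*}
Using $|y^\T Ey|\le\|E\|_{\max}\|y\|_1^2$, we obtain
\begin{align*}
y^\T\hS^\tau y\ge\{c-o_p(1)\}d\|x\|^2+\{c_\delta^2/2-o_p(1)\}\beta kt^2 .
\end{align*}
Now $\|y\|^2\le\|x\|^2+t^2$ and $\beta k=o_p(d)$. By the Courant--Fischer theorem, w.h.p.\ $\lambda_{m+1}(\hS^\tau)\ge c_\delta^2\beta k/4$. This exceeds $d^{1-\delta}/\sqrt n$ w.h.p., because $\beta\sqrt n\to\infty$ in probability. Since $\hat L$ has rank $m$, Weyl's inequality gives $\|\hS_u^\tau\|\ge\lambda_{m+1}(\hS^\tau)$.

Finally, suppose $\hS^\tau$ is invertible. The span of its first $m+1$ eigenvectors contains a unit vector $y$ with $\Gamma^\T y=0$. For this vector, $y^\T(\hS^\tau)^{-1}y\le\sqrt n/d^{1-\delta}\to0$, while $y^\T Vy\ge c$.
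\end{proof}

\subsection{Proof of Proposition \ref{p:N}}

\begin{proof}
For deterministic $t$ we have $\var\,H_k(t)\le\E H_k(t)$. If $\E H_1(t)$ is of order $\sqrt n$, then Chebyshev's inequality and Lemma~\ref{l:stab} give $n/N\asymp_pH_2(t)$.

(i) Put $\nu=\xi_1^{-1}/\E\xi_1^{-1}$ and $t=n^{-1/2}/\E\xi_1^{-1}$, so that $t/\xi_1=\nu/\sqrt n$. For $x\ge0$ we have $x-x^q\le\min(1,x)\le x$ and $\min(1,x)^2\le x^q$. Hence $\E H_1(t)=\{1+o(1)\}\sqrt n$ and $\E H_2(t)=O(n^{1-q/2})$. Markov's inequality gives (i).

(ii) For $0<x<1/2$,
\begin{align*}
n^{-1}\E H_k(x\sqrt d)=kx^k\int_x^\infty y^{-k-1}\Pr(\xi_1\le y\sqrt d)\,dy .
\end{align*}
This is of order $x^a$, $x^k\log(1/x)$ or $x^k$ according as $a<k$, $a=k$ or $a>k$. Take $x=n^{-1/(2a)}$ for $a<1$, $x=n^{-1/2}/\log n$ for $a=1$, and $x=n^{-1/2}$ for $a>1$. Then $\E H_1$ is of order $\sqrt n$, and $n/\E H_2$ is of the order claimed for $N$. If $a\le2$, then $\E H_2\to\infty$ and Chebyshev's inequality applies. If $a>2$, use Markov's inequality and $N\le n$.
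\end{proof}

\subsection{Proofs of Theorems \ref{t:crit} and \ref{t:num}}

\begin{proof}
If $\theta>\sqrt{s_0}$, Lemma~\ref{l:eta} gives $\sqrt n\,\eta\le(1-\eps)\theta$ w.h.p.\ for some $\eps>0$. Lemma~\ref{l:thr} then gives Theorem~\ref{t:crit}(i). Under \eqref{extreme}, the same lemmas place every limit point of $\Pr(\mathcal E>x)$ between $\Pr\{s_0/Z>(1+\eps)\theta\}$ and $\Pr\{s_0/Z>(1-\eps)\theta\}$. Letting $\eps\to0$ gives Theorem~\ref{t:crit}(ii).

For Theorem~\ref{t:num} we use Lemma~\ref{l:eig}. In (i), $n\eta^2\asymp_pn/N^2=o_p(1)$, so $\mathcal Q=o_p(1)$. In (ii), Lemma~\ref{l:eta} gives $\mathcal Q\le s_0/s_m+o_p(1)$. In (iii), $\mathcal Q$ converges in distribution to $s_0^2/(\gamma Z^2)$, which gives both limits. The claims on positivity hold because $Z^2$ has support $[s_0,\infty)$ and $\log\{1+s_m/(s_m+s_0)\}<\log2<1$.
\end{proof}

\subsection{Proof of Theorem \ref{t:tyler}}

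\begin{proof}
The proofs of Theorems~\ref{t:max}, \ref{t:poet} and~\ref{t:num}(i) cover the Tyler case without change, which gives (i). Under \eqref{extreme}, $\sqrt n\,\eta\to p_0Z$ in distribution by Lemma~\ref{l:eta}. Lemma~\ref{l:thr} gives (ii) as above. By Lemma~\ref{l:eig}, $\liminf\Pr(\hat m=m+1)\ge\Pr(p_0^2Z^2>C\gamma)$. Both probabilities are positive because $Z$ is unbounded.
\end{proof}

\subsection{Proof of Theorem \ref{t:fix}}

\begin{proof}
In the damped case, Lemma~\ref{l:exp} gives $\eta\log d\lesssim w_n$ and $n\eta^2\lesssim1/\log d$. The first bound and \eqref{exp1} give the entrywise rates, and the proof of Theorem~\ref{t:poet}(i) applies. The second bound and Lemma~\ref{l:eig} give the consistency of both ratios.

Under the sub-Gaussian condition, $\max_ir_i^{-1}\lesssim\sqrt{\log n}\;n^{-1}\sum_ir_i^{-1}$. Put $x=\max_i\rho/r_i$, so that $\hat r_i\le(1+x)r_i$. By Lemma~\ref{l:med}(c),
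\begin{align*}
\frac{x}{1+x}\lesssim\frac{\sqrt{\log n}}{n}\sum_i\frac{\rho}{\hat r_i}\lesssim\sqrt{\frac{\log n}{n}} .
\end{align*}
Thus $\hat r_i/r_i=1+o_p(1)$ uniformly, and $\max_it_n/\hat r_i\lesssim w_n\sqrt{\log n}\to0$. Hence w.h.p.\ every $\pi_i$ equals one.
\end{proof}

\end{document}
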